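# Logarithmic Last-Iterate Rates for Dynamic String-Averaging Methods in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We ask how late a dynamic string-averaging method can produce an iterate which is not an $\epsilon$-approximate common fixed point. The number of such iterates is known to be $O(\epsilon^{-2})$. Their position turns out to depend on the *lag* $L$, which measures how far the use of each operator departs from a constant frequency. For averaged operators with a common fixed point, and admissible controls with strings of length at most $\bar q$, the $n$th residual is $O((\ln n)^{-c/(\bar qL)})$. No regularity is assumed. If $\bar q\ge18$ and $\bar qL$ is large, then nine linear firmly nonexpansive operators on an infinite-dimensional space show that this rate is sharp, up to a constant factor in the exponent. Consequently, for $\bar q\ge 18$, a uniform rate exists if and only if the permitted lag is $o(\ln\ln n)$. We also treat permuted sweeps and computational errors.

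## 1 Preliminaries and the Main Results

Let $X$ be a real Hilbert space and $\bar c\in(0,1]$. We consider operators $P_1,\dots,P_m:X\to X$ which are *averaged*, in the sense that

$$\|P_i(x)-P_i(y)\|^2+\bar c\,\|(x-P_i(x))-(y-P_i(y))\|^2\le\|x-y\|^2,\quad x,y\in X. \tag{1.1}$$

For $\bar c=1$ these are the firmly nonexpansive operators. Assume that $F=\cap_{i=1}^m\mathrm{Fix}(P_i)\ne\emptyset$ and define the residual

$$\rho(x)=\max_i\|x-P_i(x)\|.$$

As in [12, Chap. 2], $\tilde F_\epsilon$ denotes the set of points which, for each $i$, lie within distance $\epsilon$ of a point moved by $P_i$ by at most $\epsilon$. Since $\mathrm{Id}-P_i$ is 2-Lipschitz,

$$\{\rho\le\epsilon\}\subset\tilde F_\epsilon\subset\{\rho\le3\epsilon\}. \tag{1.2}$$

A *string* is a vector $t=(t_1,\dots,t_{p(t)})$ with entries in $\{1,\dots,m\}$, and $P[t]=P_{t_{p(t)}}\cdots P_{t_1}$. A *control* is a sequence $\{(\Omega_k,w_k)\}_{k\ge1}$, where $\Omega_k$ is a finite set of strings and the weights $w_k(t)>0$, $t\in\Omega_k$, sum to one. It generates the iterates

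$$x_k=\sum_{t\in\Omega_k}w_k(t)P[t](x_{k-1}),\quad k\ge1. \tag{1.3}$$

This scheme goes back to [5, 6]. Fix natural numbers $\bar q,\bar N$ and $\Delta\in(0,1]$. A control is *admissible* if all lengths are at most $\bar q$, all weights are at least $\Delta$, and every index occurs in any $\bar N$ consecutive iterations.

Zaslavski [12, Theorem 2.15] proved, for a wider class of operators, that an admissible control produces at most $O(\epsilon^{-2})$ iterates outside $\tilde F_\epsilon$. That theorem does not say when they occur. We want to know after how many iterations the method can be stopped without inspecting its output.

Denote the total use of $P_i$ in the first $k$ iterations by

$$\nu_i(k)=\sum_{j=1}^k\sum_{t\in\Omega_j}w_j(t)\,\mathrm{Card}\{l:\ t_l=i\}.$$

For a natural number $L$, a control *has lag at most $L$* if there are numbers $f_1,\dots,f_m>0$ such that

$$|\nu_i(k)-f_ik|\le f_iL,\quad i=1,\dots,m, \tag{1.4}$$

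for all $k\ge0$. Thus no operator is more than $L$ iterations ahead of or behind a constant schedule. The value $L=\infty$ imposes no restriction. Put

$$\Lambda=\bar qL,\qquad C_*=3\bar c^{-1/2}\bar q^{1/2}(\bar N^{1/2}+\Delta^{-1/2}).$$

**Theorem 1.1.** *Let $L<\infty$, $\ell_0=\max\{3\Lambda,\bar N\}$ and $n\ge\ell_0$. Assume that the control is admissible, that (1.4) holds for $k=0,\dots,n$, and that $d(x_0,F)\le M$. Then*

$$\rho(x_n)\le C_*M\Big(\frac{\ln\ell_0}{\ln n}\Big)^{\bar c^2/(4000\Lambda)}.$$

**Theorem 1.2.** *There are absolute constants $c,C,\Lambda_0>0$ with the following property. Let $\bar q\ge18$, $L\in\{1,2,\dots,\infty\}$ and $\Lambda\ge\Lambda_0$. Then there are nine linear firmly nonexpansive operators on a separable Hilbert space such that, for every $n\ge3$, some $x_0$ with $\|x_0\|\le1$ and some control with lag at most $L$ give*

$$\rho(x_n)\ge c\,(\ln n)^{-C/\Lambda}.$$

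*Each iteration of this control is a single string of length at most $\bar q$ containing all nine indices. Hence the control is admissible for all $\bar N$ and $\Delta$.*

Theorem 1.1 is proved in Sect. 2 and Theorem 1.2 in Sect. 4. Fix $\bar c=1$, $M=1$ and parameters as in Theorem 1.2. By (1.2), if $L<\infty$, then the worst-case position of the last iterate outside $\tilde F_\epsilon$ is $\exp(\epsilon^{-\Theta(\Lambda)})$ as $\epsilon\to0$. If $L=\infty$, which is the setting of [12], then no bound exists for $\epsilon<c/3$. The operators in Theorem 1.2 are not metric projections, and we claim no lower bound for projections.

The earlier rates known to us need additional structure. For variable controls, the rates in [2, 3] rest on linear or Hölder regularity. For cyclic projections, Reich and Zalas [9] obtain the residual $o(n^{-1/4})$ for convex sets and $o(n^{-1/2})$ for subspaces. They use the monotonicity of $\|x_{k+1}-x_k\|$, which is lost when the control varies. Polynomial last-iterate rates are also known for random projections [1, 10] and for incremental convex minimization with small steps [4].

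Several of our tools are classical. The iteration which ends Sect. 2 is Widman's hole-filling argument [11]. Long products which carry a vector along an orthonormal sequence appear in [8]. Sects. 3 and 4 use the group commutator formula and the principle of pulse compression from radar theory [7].

## 2 Proof of Theorem 1.1

A *step* is a triple $s=(k,t,l)$ with $t\in\Omega_k$ and $1\le l\le p(t)$. It has index $t_l$, mass $\mu_s=w_k(t)$ and end point $v_s=P_{t_l}\cdots P_{t_1}(x_{k-1})$. Its displacement $d_s$ is its starting point minus $v_s$. Thus $x_{k-1}-x_k$ is the sum of $\mu_sd_s$ over the steps of iteration $k$.

For a set $I$ of iterations let $E(I)=\sum\mu_s\|d_s\|^2$, summed over the steps of these iterations. One iteration has total mass at most $\bar q$. Hence, over the same steps,

$$\sum\mu_s\|d_s\|\le(\bar q\,\mathrm{Card}(I)\,E(I))^{1/2}. \tag{2.1}$$

By (1.1) with $y\in F$ and the convexity of $\|\cdot\|^2$,

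$$\bar c\,E((0,n])\le M^2. \tag{2.2}$$

For two steps $s,s'$ with the same index, (1.1) reads

$$2\langle d_s-d_{s'},v_s-v_{s'}\rangle\ge-(1-\bar c)\|d_s-d_{s'}\|^2. \tag{2.3}$$

We compare the orbit with its own past, replaying the old displacements in the present order.

For each $i$, list the steps of index $i$ in order of nondecreasing $k$. Assign to them consecutive half-open intervals $I_s$ of length $\mu_s$, starting at zero. The first $k$ iterations then fill $(0,\nu_i(k)]$. If $d^i$ is the function equal to $d_s$ on $I_s$, then

$$x_k=x_0-\sum_{i=1}^m\int_0^{\nu_i(k)}d^i(\tau)\,d\tau.$$

Let $h\ge2L$ be an integer and $h+2L\le k\le n$. In view of (1.4),

$$\nu_i(k-h-2L)\le\nu_i(k)-f_ih\le\nu_i(k-h+2L). \tag{2.4}$$

Define

$$y_k=x_0-\sum_{i=1}^m\int_0^{\nu_i(k)-f_ih}d^i(\tau)\,d\tau.$$

It follows from (2.1) and (2.4) that

$$\|x_k-y_k\|^2\le\bar q(h+2L)\,E((k-h-2L,k]). \tag{2.5}$$

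**Lemma 2.1.** *Let $h+2L\le a\le b\le n$, $E=E((a,b])$ and $E'=E((a-h-2L,\,b-h+2L])$. Then*

$$\|x_b-y_b\|^2+\frac{\bar c}2E\le\|x_a-y_a\|^2+15\Lambda E'+14\Lambda(EE')^{1/2}.$$

*Proof.* Let $s=(k,t,l)$ have index $i$, with $a<k\le b$, and let $\tau\in I_s$. The *partner* of $(s,\tau)$ is the step $s'$ of index $i$ whose interval contains $\tau-f_ih$. By (2.4), its iteration $k'$ belongs to

$$J_k=(k-1-h-2L,\ k-h+2L],$$

a set of $4L+1$ integers. Write $\int$ for integration over $\tau\in I_s$ followed by summation over all these steps $s$. The pairs with a given partner $s'$ have total measure at most $\mu_{s'}$. Therefore

$$\int\|d_s\|^2=E,\qquad\int\|d_{s'}\|^2\le E'. \tag{2.6}$$

Let $\mathrm{av}$ denote the mean over $\tau\in I_s$, and set

$$\bar d_s=\mathrm{av}\,d_{s'},\qquad\bar v_s=y_{k-1}-\sum_{j=1}^l\bar d_{(k,t,j)},\qquad\zeta=v_{s'}-\bar v_s.$$

The definition of $y_k$ gives

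$$y_k=\sum_{t\in\Omega_k}w_k(t)\,\bar v_{(k,t,p(t))}. \tag{2.7}$$

Put $u=v_s-\bar v_s$. The corresponding difference before the step is $u^-=u+d_s-\bar d_s$. Since $u=(v_s-v_{s'})+\zeta$, inequality (2.3) implies

$$\begin{aligned}\|u^-\|^2-\|u\|^2&=\|d_s-\bar d_s\|^2+2\,\mathrm{av}\langle d_s-d_{s'},u\rangle\\&\ge\|d_s-\bar d_s\|^2-(1-\bar c)\,\mathrm{av}\|d_s-d_{s'}\|^2-2\,\mathrm{av}(\|d_s-d_{s'}\|\|\zeta\|)\\&\ge\frac{\bar c}2\|d_s\|^2-\mathrm{av}\|d_{s'}\|^2-2\,\mathrm{av}(\|d_s-d_{s'}\|\|\zeta\|).\end{aligned}$$

In the last line we used

$$\mathrm{av}\|d_s-d_{s'}\|^2\le\|d_s-\bar d_s\|^2+\mathrm{av}\|d_{s'}\|^2,\qquad\|d_s-\bar d_s\|^2\ge\tfrac12\|d_s\|^2-\mathrm{av}\|d_{s'}\|^2.$$

Sum along each string, average over the strings using (2.7) and convexity, and sum over $k$. With (2.6) this yields

$$\|x_b-y_b\|^2+\frac{\bar c}2E\le\|x_a-y_a\|^2+E'+2(\sqrt E+\sqrt{E'})\Big(\int\|\zeta\|^2\Big)^{1/2}. \tag{2.8}$$

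To estimate the integral, write

$$\zeta=(v_{s'}-x_{k'-1})+(x_{k'-1}-y_{k-1})+(y_{k-1}-\bar v_s).$$

Up to sign, the first term is a sum of at most $\bar q$ displacements from the string of $s'$. This string has at most $\bar q$ steps, all of equal mass. Hence the integral of the squared norm of the first term is at most $\bar q^2E'$. The same bound holds for the third term, because $\sum\mu_s\|\bar d_s\|^2\le E'$.

By (2.4), the second term involves only displacements from the iterations in $J_k$, each with at most its own mass. By (2.1), its squared norm is at most $\bar q(4L+1)E(J_k)$. Each iteration has mass at most $\bar q$ and belongs to at most $4L+1$ sets $J_k$. The corresponding integral is thus at most $\bar q^2(4L+1)^2E'$. Altogether,

$$\Big(\int\|\zeta\|^2\Big)^{1/2}\le\bar q(4L+3)\sqrt{E'}\le7\Lambda\sqrt{E'}.$$

Substitution in (2.8) proves the lemma. □

Set $S(\ell)=E((n-\ell,n])$.

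**Lemma 2.2.** *If an integer $\ell\ge3\Lambda$ satisfies $\ell^6\le n$, then*

$$S(\ell)\le1000\,\bar c^{-2}\Lambda\,(S(\ell^6)-S(\ell)).$$

*Proof.* Let $I=(n-\ell^6,n-\ell]$ and $A=E(I)$. The intervals

$$(n-h-2\ell,\ n-h+\ell],\qquad h=3\ell,6\ell,\dots,3\Lambda\ell,$$

are disjoint subsets of $I$. Since $2L\le\ell$, one of these values of $h$ satisfies

$$E((n-\ell-h-2L,\ n-h+2L])\le A/\Lambda. \tag{2.9}$$

Fix this $h$ and note that $h+2L\le2\ell^2$.

The set $I$ contains $\ell^3$ disjoint intervals of length $2\ell^2$. One of them, $(a-2\ell^2,a]$, satisfies $E((a-2\ell^2,a])\le A\ell^{-3}$. By (2.5), $\|x_a-y_a\|^2\le A$.

Apply Lemma 2.1 on $(a,n-\ell]$. Here $E,E'\le A$, so

$$\|x_{n-\ell}-y_{n-\ell}\|^2\le30\Lambda A.$$

Apply it again on $(n-\ell,n]$. By (2.9),

$$\frac{\bar c}2S(\ell)\le45\Lambda A+14(\Lambda AS(\ell))^{1/2}\le45\Lambda A+\frac{196}{\bar c}\Lambda A+\frac{\bar c}4S(\ell).$$

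This implies the assertion. □

Put $\theta=\bar c^2/(1000\Lambda)$. Lemma 2.2 says that $S(\ell)\le(1+\theta)^{-1}S(\ell^6)$. Starting from $\ell_0$, we can apply it $\lfloor\log_6(\ln n/\ln\ell_0)\rfloor$ times. Since $\log_6(1+\theta)\ge\theta/2$, it follows from (2.2) that

$$S(\bar N)\le S(\ell_0)\le(1+\theta)\,\bar c^{-1}M^2\Big(\frac{\ln\ell_0}{\ln n}\Big)^{\theta/2}. \tag{2.10}$$

Let $i\in\{1,\dots,m\}$. Some step $s=(k,t,l)$ with $n-\bar N<k\le n$ has index $i$. Let $\xi$ be its starting point. By (2.1) and $w_k(t)\ge\Delta$,

$$\begin{aligned}\|x_n-P_i(x_n)\|&\le\|d_s\|+2\|x_n-\xi\|\le2\|x_n-x_{k-1}\|+2\sum_{j=1}^l\|d_{(k,t,j)}\|\\&\le2\bar q^{1/2}(\bar N^{1/2}+\Delta^{-1/2})S(\bar N)^{1/2}.\end{aligned}$$

Theorem 1.1 now follows from (2.10). □

## 3 Auxiliary Results

From now on $C$ denotes absolute constants which may change from line to line. For vectors $u,v$ define the skew-adjoint operator

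$$(u\wedge v)x=\langle x,v\rangle u-\langle x,u\rangle v.$$

If $K$ is bounded and skew-adjoint, then $P=(\mathrm{Id}-K)^{-1}$ satisfies $\|x\|^2=\|Px\|^2+\|x-Px\|^2$. Thus $P$ is firmly nonexpansive. The next lemma compares such operators with the isometries $e^K$.

**Lemma 3.1.** *Let $K^{(1)},\dots,K^{(p)}$ be bounded and skew-adjoint, let $x_0=y_0$ be a unit vector, and let*

$$x_l=(\mathrm{Id}-K^{(l)})^{-1}x_{l-1},\qquad y_l=e^{K^{(l)}}y_{l-1},\qquad\mathcal E=\sum_{l=1}^p\|K^{(l)}y_{l-1}\|^2.$$

*Then $\langle x_p,y_p\rangle\ge1-\mathcal E/2$.*

*Proof.* We have $y_l=(\mathrm{Id}+K^{(l)})y_{l-1}+K^{(l)}h_l$, where

$$h_l=\int_0^1(e^{sK^{(l)}}-\mathrm{Id})y_{l-1}\,ds,\qquad\|h_l\|\le\tfrac12\|K^{(l)}y_{l-1}\|.$$

Hence $\langle x_l,y_l\rangle=\langle x_{l-1},y_{l-1}\rangle-\langle K^{(l)}x_l,h_l\rangle$. Put $\beta=1-\langle x_p,y_p\rangle\ge0$. Since $\|y_p\|=1$,

$$\sum_l\|K^{(l)}x_l\|^2=1-\|x_p\|^2\le2\beta.$$

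The Cauchy–Schwarz inequality gives $\beta\le(2\beta\,\mathcal E/4)^{1/2}$, that is, $\beta\le\mathcal E/2$. □

Let $H$ be the real space $L^2(\mathbb R)$, let $\partial$ denote differentiation, and let $(U_tf)(s)=f(s-t)$. Fix a smooth function $b\ge0$, supported in $[0,1]$, with integral one. We work in $\mathbb Re\oplus H$, where $\|e\|=1$ and $\partial e=0$.

In the next lemma $e$ is slowly converted into a long travelling wave with irregular signs. The wave then correlates substantially with its final position $\psi$ only for a bounded time.

**Lemma 3.2.** *For every sufficiently large integer $R$ there are a smooth compactly supported unit vector $\psi\in H$ and a function $\sigma:[0,4R^2]\to\{-1,0,1\}$ with the following properties. The function $\sigma$ is constant between consecutive integers and vanishes after time $2R^2$. The solution $z(t)=\alpha(t)e+w(t)$ of*

$$\dot z=(-\partial+\sigma(t)R^{-1/2}\,b\wedge e)z,\qquad z(0)=e, \tag{3.1}$$

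*satisfies*

$$\|z(4R^2)-\psi\|\le C/R,\qquad\|w(t)\|_{W^{2,2}}+\|\psi\|_{W^{2,2}}\le C, \tag{3.2}$$

$$\int_0^{4R^2}\big(R^{-1}\alpha^2+\langle w,b\rangle^2+\langle w,\psi\rangle^2+\langle w,\partial\psi\rangle^2\big)\,dt\le C. \tag{3.3}$$

*Proof.* Put $\eta=R^{-1/2}$. Equation (3.1) preserves the norm. First take $\sigma=1$ on $[0,1)$ and $\sigma=0$ on $[1,2]$. For $t\le1$,

$$w(t)=\eta\int_0^t\alpha(s)U_{t-s}b\,ds,\qquad\dot\alpha=-\eta\langle w,b\rangle.$$

Hence, for large $R$, we have $\|w(t)\|_{W^{2,2}}\le C\eta$ and $1/2\le\alpha(t)\le1$ on $[0,2]$.

Write $z(2)=\gamma e+\phi$. The function $\phi$ is supported in $[1,3]$ and has integral at least $\eta/2$. Therefore $1-\gamma^2=\|\phi\|^2\ge1/(8R)$, and

$$\sum_{l\ge0}\gamma^{2l}\le8R,\qquad\gamma^{2R^2}\le\exp(-R/8). \tag{3.4}$$

Now take signs $\sigma_0,\dots,\sigma_{R^2-1}$. Let $\sigma=\sigma_l$ on $[2l,2l+1)$ and $\sigma=0$ elsewhere. A wave supported in $[1,\infty)$ is orthogonal to $b$ and is simply translated. Changing the sign of $\sigma$ on one period changes the sign of the wave emitted in that period. By linearity,

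$$z(4R^2)=\gamma^{R^2}e+\psi_0,\qquad\psi_0=\sum_{l<R^2}\sigma_l\gamma^l\,U_{4R^2-2l-2}\,\phi.$$

Set $\psi=\psi_0/\|\psi_0\|$, where $\|\psi_0\|^2=1-\gamma^{2R^2}\ge1/2$. At any time, the completed waves have essentially disjoint supports, and at most one wave is incomplete. Thus (3.4) implies (3.2).

On $[2l,2l+2]$, $l<R^2$, we have $|\alpha|\le\gamma^l$ and $|\langle w,b\rangle|\le C\eta\gamma^l$. After time $2R^2$ we have $\alpha=\gamma^{R^2}$ and $\langle w,b\rangle=0$. By (3.4), the first two terms in (3.3) have bounded integrals.

For $t\le2R^2$ the support of $w(t)$ lies in $[0,2R^2+1]$, while that of $\psi$ lies in $[2R^2+1,\infty)$. For later $t$ we have $w(t)=\|\psi_0\|U_{t-4R^2}\psi$. By Plancherel's theorem, the last two terms in (3.3) contribute at most

$$2\pi\int(1+\xi^2)|\hat\psi(\xi)|^4\,d\xi\le8\pi\int(1+\xi^2)|\hat\phi(\xi)|^4\Big|\sum_{l<R^2}\sigma_l\gamma^le^{2il\xi}\Big|^4d\xi.$$

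The mean of the last factor over all choices of signs is at most $3(\sum\gamma^{2l})^2\le CR^2$. Moreover,

$$\int(1+\xi^2)|\hat\phi|^4\,d\xi\le\|\hat\phi\|_\infty^2\|\phi\|_{W^{1,2}}^2\le CR^{-2}.$$

Hence some choice of signs satisfies (3.3). □

## 4 Proof of Theorem 1.2

We carry a vector through orthonormal vectors $e_J,e_{J-1},\dots,e_0$. In stage $j$, the vector $e_j$ is emitted as a long wave, which is then quickly turned into $e_{j-1}$. Each stage replaces the time scale by roughly a fixed power of itself, so $O(\ln\ln n)$ stages suffice. Apart from a summable error, each stage loses a fraction $O(1/\Lambda)$ of the amplitude.

**The operators.** Let $\kappa_1\ge100$ be a large integer, and let $D$ be a power of two or $\infty$. Both are chosen later. For $j\ge1$ set

$$\tau_j=2^{\kappa_j},\qquad R_j=2^{\lfloor\kappa_j/20\rfloor},\qquad\kappa_{j+1}=\kappa_j+\lfloor\kappa_j/20\rfloor,$$

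$$D_j=\min\{D,R_j\},\qquad\lambda_j=(D_j\tau_j)^{-1/2},$$

and put $D_0=D_1$. Then

$$\tau_j\ge R_j^{20},\qquad\tau_{j+1}=R_j\tau_j,\qquad\kappa_{j+1}\ge1.04\,\kappa_j. \tag{4.1}$$

Let $X$ be the orthogonal sum of the spaces

$$Z_{2j}=\mathbb Re_j\quad(j\ge0),\qquad Z_{2j-1}=H_j\oplus\mathrm{span}\{g_{j1},g_{j2},g_{j3}\}\quad(j\ge1).$$

Here the vectors $e_j,g_{jl}$ are orthonormal and $H_j$ is a copy of $H$. Let $b_j,\psi_j\in H_j$ be the functions $b,\psi$ of Lemma 3.2 with $R=R_j$. Let $G_j$ be the Fourier multiplier $-i\xi\,1_{\{|\xi|\le R_j^3\}}$ on $H_j$, extended by zero to $X$. Then

$$\|G_j\|\le R_j^3,\qquad\|(G_j+\partial)w\|\le R_j^{-3}\|w\|_{W^{2,2}}\quad(w\in H_j). \tag{4.2}$$

Define bounded skew-adjoint operators by the following sums over $j\ge1$:

$$K_0=\sum(2\tau_j)^{-1}G_j,\qquad K_1=\sum\lambda_j\,b_j\wedge g_{j1},\qquad K_2=\sum\lambda_jR_j^{-1/2}\,e_j\wedge g_{j1},$$

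$$K_3=\sum\lambda_j\Big(\partial\psi_j\wedge g_{j2}+\frac\pi2\,e_{j-1}\wedge g_{j3}\Big),\qquad K_4=\sum\lambda_j\,\psi_j\wedge(g_{j2}+g_{j3}).$$

Put $K_{-a}=-K_a$ for $a=1,\dots,4$. Our nine operators are

$$P_a=(\mathrm{Id}-K_a)^{-1},\qquad a=-4,\dots,4.$$

They are firmly nonexpansive and fix the origin.

Suppose that $K=\sum u_l\wedge g_l$ and $K'=\sum v_l\wedge g_l$, where the $g_l$ are orthonormal and orthogonal to all the vectors $u_l,v_l$. Then

$$KK'x=-\sum_l\langle x,v_l\rangle u_l-\sum_{l,l'}\langle x,g_{l'}\rangle\langle v_{l'},u_l\rangle g_l.$$

The definitions and this identity give the following properties, where $[K',K]=K'K-KK'$.

(P1) The operators $K_1,K_2$ preserve $Z_0$ and each $Z_{2j}\oplus Z_{2j-1}$. The operators $K_3,K_4$ preserve each $Z_{2j-1}\oplus Z_{2j-2}$. The operators $K_0,K_1^2,\dots,K_4^2$ preserve each $Z_l$.

(P2) On vectors orthogonal to all the $g_{jl}$,

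$$[K_2,K_1]=\sum\lambda_j^2R_j^{-1/2}\,b_j\wedge e_j,\qquad[K_4,K_3]=\sum\lambda_j^2\Big(\partial\psi_j+\frac\pi2e_{j-1}\Big)\wedge\psi_j.$$

**The words.** Words are executed from left to right. Let

$$Q=(0,\ 1,-1,\ 2,-2,\ 3,-3,\ 4,-4).$$

For $a\ne0$, let $Q_a$ be obtained from $Q$ by replacing $-a$ with $a$, and let $Q_0=Q$. Each of these words consists of five *syllables*: the letter $0$ and four pairs.

A *move* is a word $W_a=QQ_a$. It has 18 letters and contains all nine indices. We call $W_0$ *idle*. In stage $j$, a *round of type* $(a,a')$ is the word

$$W_a^{D_j}\,W_{a'}^{D_j}\,W_{-a}^{D_j}\,W_{-a'}^{D_j}.$$

One unit of time in stage $j$ corresponds to $\tau_j$ moves, that is, to $\tau_j/(4D_j)$ rounds. The stage has two phases.

- The first phase lasts $4R_j^2$ units. Its rounds have type $(1,2)$, $(2,1)$ or $(0,0)$, according as the function $\sigma$ of Lemma 3.2 equals $1$, $-1$ or $0$.
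- The second phase lasts one unit. Its rounds have type $(3,4)$.

Let $T_j'$ and $T_j''$ be the products of the operators $P_a$ along these two phases, and let $T_j=T_j''T_j'$.

**Lemma 4.1.** *There is an absolute constant $C_1\ge1$ such that, for all sufficiently large $\kappa_1$, all $D$ and all $j\ge1$,*

$$\langle T_je_j,e_{j-1}\rangle\ge1-C_1/D_{j-1}.$$

*Proof.* Write $R=R_j$ and $\tau=\tau_j$. We treat the two phases together.

In the first phase, let $Y=Z_{2j}\oplus Z_{2j-1}$, and let $z(t)$ be the solution of (3.1) in $\mathbb Re_j\oplus H_j$. In the second phase, let $Y=Z_{2j-1}\oplus Z_{2j-2}$ and

$$z(t)=\cos(\pi t/2)\,\psi_j+\sin(\pi t/2)\,e_{j-1},\qquad0\le t\le1.$$

Since $\langle\partial\psi_j,\psi_j\rangle=0$, this function solves

$$\dot z=\Big(-\partial+\Big(\partial\psi_j+\frac\pi2e_{j-1}\Big)\wedge\psi_j\Big)z. \tag{4.3}$$

Consider the orbit $y$ which starts at $z(0)$ and follows the word of the phase, with $e^{K_a}$ in place of $P_a$. The pairs $(a,-a)$ now act as the identity. By (P1), $y$ lies in $Y$ between syllables.

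*Step 1: $y$ stays close to $z$.* Put $\eta=R^2\tau^{-1/2}\le R^{-8}$. For the type $(a,a')$ of a round in the phase, and $\kappa_1$ large,

$$D_j\|K_a|_Y\|\le\eta,\qquad D_j\|K_{a'}|_Y\|\le\eta,\qquad D_j\|K_0|_Y\|\le\eta^2.$$

A move $W_a$ acts as $e^{2K_a}e^{2K_0}$ if $a\ne0$, and as $e^{2K_0}$ if $a=0$. Expand the exponentials in a round, giving $K_0$ degree two and the other operators degree one. The terms of degree at most two are

$$\mathrm{Id}+8D_jK_0+4D_j^2[K_{a'},K_a].$$

On $Y$ the series is majorized by that of $\exp(8\eta+8\eta^2)$. Hence the round differs on $Y$ by at most $C\eta^3$ from the isometry

$$\exp\big(8D_jK_0+4D_j^2[K_{a'},K_a]\big).$$

By (P2), on vectors of $Y$ orthogonal to the $g_{jl}$ this isometry is the evolution of (3.1), respectively (4.3), over time $4D_j/\tau$, with the leading term $-\partial$ replaced by $G_j$.

There are at most $R^2\tau$ rounds. Their errors add up to at most $CR^2\tau\eta^3\le CR^{-2}$. By (3.2), (4.2) and Duhamel's formula, replacing $-\partial$ by $G_j$ changes the solution by at most $4R^2\cdot CR^{-3}$. Within a round, $z$ and the values of $y$ between syllables vary by at most $C\eta$. We conclude that

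$$\|y-z(t)\|\le C/R \tag{4.4}$$

whenever $y$ is taken between syllables of a round and $t$ belongs to the time interval of that round.

*Step 2: the sum $\mathcal E$ of Lemma 3.1 is small.* By (4.1), the coefficients of the neighboring stages satisfy

$$\lambda_{j+1}^2\le\lambda_j^2/R,\qquad\lambda_{j-1}^2/R_{j-1}=(D_{j-1}\tau)^{-1}\quad(j\ge2).$$

Therefore, in both phases,

$$\|K_a|_Y\|^2\le C(D_{j-1}\tau)^{-1},\qquad a\ne0. \tag{4.5}$$

In the first phase we also have

$$\sum_{a=1}^4\|K_az\|^2\le C\lambda_j^2\big(R^{-1}\alpha^2+\langle w,b_j\rangle^2+\langle w,\psi_j\rangle^2+\langle w,\partial\psi_j\rangle^2\big).$$

Using (3.3) in the first phase and (4.5) in the second, we obtain

$$\tau\int\sum_{a=1}^4\|K_az(t)\|^2\,dt\le C/D_{j-1}. \tag{4.6}$$

The two letters of a pair contribute equally to $\mathcal E$, because $e^{K_a}$ is an isometry commuting with $K_a$. Thus only values of $y$ between syllables are needed. There are $18\tau$ letters per unit of time. By (4.4)–(4.6), the nonzero letters contribute at most

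$$\frac C{D_{j-1}}+CR^2\tau\cdot\frac1{D_{j-1}\tau}\cdot\frac1{R^2}\le\frac C{D_{j-1}}.$$

The letters $0$ contribute at most $CR^2\tau(R^3/\tau)^2\le C/R$. Since $R\ge D_{j-1}$, we get $\mathcal E\le C/D_{j-1}$.

*Step 3: the two phases are combined.* Lemma 3.1, (3.2) and (4.4) now give

$$\langle T_j'e_j,\psi_j\rangle\ge1-\beta,\qquad\langle T_j''\psi_j,e_{j-1}\rangle\ge1-\beta,\qquad\beta=C/D_{j-1}.$$

The vectors $T_j'e_j$ and $(T_j'')^*e_{j-1}$ have norm at most one. If $\beta\le1$, then their components orthogonal to $\psi_j$ have squared norm at most $2\beta$. Their inner product is therefore at least $(1-\beta)^2-2\beta\ge1-4\beta$. If $\beta>1$, the bound $1-4\beta$ is trivial. □

Fix $\kappa_1$ so that Lemma 4.1 holds and $R_1\ge2C_1$. Assume that $D\ge2C_1$. The *cascade of order $J$* is the word made of the stages $J,J-1,\dots,1$. Started at $e_J$, it ends at

$$x^*=T_1\cdots T_Je_J.$$

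For $a\ne0$ we have $P_{-a}P_a=(\mathrm{Id}-K_a^2)^{-1}$. Hence, by (P1), every first phase preserves $Z_0$ and all the spaces $Z_{2l}\oplus Z_{2l-1}$, and every second phase preserves all the spaces $Z_{2l-1}\oplus Z_{2l-2}$. A phase can therefore lower the index of a component by at most one. To pass from $Z_{2J}$ to $Z_0$ in $2J$ phases, the index must decrease in every phase. Since the spaces $Z_{2j}$ are one-dimensional,

$$\langle x^*,e_0\rangle=\prod_{j=1}^J\langle T_je_j,e_{j-1}\rangle\ge\exp\Big(-2C_1\sum_{j=1}^J\frac1{D_{j-1}}\Big)\ge c\,\exp(-2C_1J/D).$$

Here we used $D_j^{-1}\le D^{-1}+R_j^{-1}$ and $\sum R_j^{-1}<\infty$.

The plane spanned by $e_0$ and $g_{13}$ reduces $K_3$. On it $K_3=\omega\,e_0\wedge g_{13}$, with $\omega\ge(R_1\tau_1)^{-1/2}$. Consequently

$$\|x^*-P_3x^*\|\ge\omega(1+\omega^2)^{-1/2}\langle x^*,e_0\rangle.$$

For $V\ge3$, let $J(V)$ be the least $J$ with $\tau_J\ge V$. By (4.1), $J(V)\le2+26\ln\ln V$. We have established the following.

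(P3) The cascade of order $J(V)$ has at least $V$ moves, and its end point satisfies $\rho(x^*)\ge c(\ln V)^{-C/D}$. The constant $c>0$ depends only on $\kappa_1$.

**The control.** Let $r=\lfloor\bar q/18\rfloor$. Let $D$ be the largest power of two not exceeding $rL$, with $D=\infty$ if $L=\infty$. Then $D\ge\Lambda/72$, so $D\ge2C_1$ when $\Lambda\ge\Lambda_0:=144C_1$.

For $a\ne0$, the move $W_a$ contains $a$ three times, $-a$ once, and every other letter twice. An idle move contains every letter twice. In the first $p$ moves of a round, each letter thus occurs $2p$ times up to an error of at most $D$. The error vanishes for a complete round. Taking $f_i=2r$ in (1.4), we obtain the following.

(P4) Take any infinite concatenation of rounds and idle moves, delete any number of initial moves, and cut the rest into strings of $r$ moves. With one string per iteration, this is an admissible control with lag at most $L$.

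Given $n\ge3$, take the cascade of order $J(n\bar q)$. Keep its last $nr$ moves and continue with idle moves. Let $x_0$ be the point which the orbit of $e_{J(n\bar q)}$ reaches just before the retained part. Then $\|x_0\|\le1$ and $x_n=x^*$. By (P3),

$$\rho(x_n)\ge c\,(2\ln\bar q\,\ln n)^{-C/\Lambda}.$$

Since $\Lambda\ge\bar q$, the factor $(2\ln\bar q)^{-C/\Lambda}$ is bounded below by a positive absolute constant. Together with (P4), this proves Theorem 1.2. □

## 5 Growing Lags and Permuted Sweeps

We first determine how fast the lag may grow.

**Theorem 5.1.** *Fix $\bar c,\bar N,\Delta$, an integer $\bar q\ge18$ and a nondecreasing sequence $\{L(k)\}$ of natural numbers. Let $\rho_n$ be the supremum of $\rho(x_n)$ over all Hilbert spaces, all finite families satisfying (1.1) with $F\neq\emptyset$, all $x_0$ with $d(x_0,F)\le1$, and all admissible controls such that, for some $f_i>0$,*

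$$|\nu_i(k)-f_ik|\le f_iL(k)\quad\text{for all }i\text{ and }k.$$

*Then $\rho_n\to0$ if and only if $L(n)=o(\ln\ln n)$.*

*Proof.* Let $L(n)=o(\ln\ln n)$. Apply Theorem 1.1 with $L=L(n)$. Then $\ell_0=O(\ln\ln n)$, and for large $n$,

$$\rho_n\le C_*\exp\Big(-\frac{\bar c^2(\ln\ln n-\ln\ln\ell_0)}{4000\,\bar qL(n)}\Big)\to0.$$

Conversely, suppose that $L(n)\ge\beta\ln\ln n$ for some $\beta>0$ and infinitely many $n$. For a large such $n$, use Sect. 4 with $L=L(n)$ and $J=J(n\bar q)$. The first phase of stage $J$ ends with $2R_J^2\tau_J\ge2nr$ idle moves. Start the method inside this idle stretch, at a place where at least $nr$ idle moves remain and the number of remaining moves of the cascade is a multiple of $r$. After the cascade, continue with idle moves.

We have $\nu_i(k)=2rk$ for $k\le n$. For $k>n$, the required inequality follows from (P4) and $L(n)\le L(k)$. The cascade ends at an iteration $n'\ge n$. By (P3),

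$$\rho_{n'}\ge c(\ln n)^{-C/(\bar qL(n))}\ge c\,\exp(-C/(\bar q\beta)).$$

Hence $\rho_n$ does not tend to zero. □

The logarithmic rate already appears when only the order of the operators varies.

**Theorem 5.2.** *Suppose that each iteration applies $m$ firmly nonexpansive operators once each, in an arbitrary order, and that $d(x_0,F)\le1$. Then*

$$\rho(x_n)\le6\sqrt m\,\Big(\frac{\ln3m}{\ln n}\Big)^{1/(4000m)},\qquad n\ge3m.$$

*If $m$ exceeds an absolute constant, then there are $m$ linear firmly nonexpansive operators on a separable Hilbert space, not necessarily distinct, and $c_m>0$ such that, for every $n\ge3$, some starting point of norm at most one and some orders give*

$$\rho(x_n)\ge c_m(\ln n)^{-C/m}.$$

*Proof.* The upper bound is Theorem 1.1 with $\bar q=m$ and $\bar c=\bar N=\Delta=L=1$.

For the lower bound, let $D$ be the largest power of two with $72D\le m$. For large $m$ we have $D\ge2C_1$. In Sect. 4 increase $\kappa_1$ so that $R_1\ge D$. Then $D_j=D$ for all $j$, and every round contains each letter exactly $8D$ times.

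Take $8D$ copies of each $P_a$ and $m-72D$ copies of the identity. Every round, followed by the identities, is a permutation of this family. The cascade of order $J(mn)$ has at least $n$ rounds. Keep the last $n$ of them and apply (P3). □

## 6 Asymptotic Behavior of Inexact Iterates

Following [12], call $\{x_k\}$ a *$\delta$-orbit* if it is computed from (1.3) with an error of norm at most $\delta$ in every application of an operator and in every averaging.

Suppose that $\tilde F_{\bar\epsilon}$ is bounded for some $\bar\epsilon\in(0,1)$ and that $\delta$ is small. Then [12, Theorem 2.7] shows that a $\delta$-orbit is bounded and returns infinitely often to $\tilde F_\epsilon$, with $\epsilon=O(\delta^{1/2})$. The next two results describe what happens between these returns.

**Theorem 6.1.** *Let the control be admissible with lag at most $L<\infty$, and let a $\delta$-orbit satisfy $d(x_k,F)\le M$ for all $k$. Put $\ell_1=\max\{6\Lambda,\bar N\}$ and $n=\lceil\delta^{-1/2}\rceil$. If $n\ge\ell_1$, then for all $k\ge n$,*

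$$\rho(x_k)\le C_*M\Big(\frac{2\ln\ell_1}{\ln(1/\delta)}\Big)^{\bar c^2/(8000\Lambda)}+4(\bar q+1)\delta^{1/2}.$$

*Proof.* Start the exact method at $x_{k-n}$ with the corresponding tail of the control. This tail has lag at most $2L$. The operators are nonexpansive, so the $n$th exact iterate is within $n(\bar q+1)\delta\le2(\bar q+1)\delta^{1/2}$ of $x_k$. It remains to apply Theorem 1.1 and to recall that $\rho$ is 2-Lipschitz. □

**Theorem 6.2.** *Let $\bar q$, $L$ and the nine operators be as in Theorem 1.2, and let $\delta\in(0,1/3]$. Then there are an admissible control with lag at most $L$ and a $\delta$-orbit in the unit ball, with $x_0=0$, such that*

$$\rho(x_k)\ge c\,(\ln(1/\delta))^{-C/\Lambda}\quad\text{for infinitely many }k.$$

*Here $c,C>0$ are absolute constants.*

*Proof.* Let $J=J((4\bar q/\delta)^2)$. For each $a$,

$$\|P_ae_J-e_J\|\le\|K_ae_J\|\le2\tau_J^{-1/2}.$$

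Hence a word of at most $\bar q$ letters moves $e_J$ by at most $\delta/2$. We make errors only in the averaging steps.

First use strings of $r$ idle moves. The points $\min\{1,k\delta/2\}e_J$ form a $\delta$-orbit leading from $0$ to $e_J$.

Next run the cascade of order $J$, preceded by fewer than $r$ idle moves so that it ends at the end of a string. One error of norm at most $\delta/2$ cancels the effect of these extra moves. The orbit thus reaches $x^*$. By (P3),

$$\rho(x^*)\ge c\,\big(4\ln(4\bar q)\ln(1/\delta)\big)^{-C/\Lambda},$$

and the factor involving $\bar q$ is absorbed in $c$ as before.

Finally use idle strings, with errors directed towards the origin, until the orbit is again at $0$. Repeat these three parts forever. By (P4), the control has the required properties. □

**Remark 6.3.** The boundedness assumption of [12, Theorem 2.7] can be met in this example. Replace $P_0$ by the resolvent of $-K_0+\mathcal N$, where $\mathcal N$ is the normal cone operator of the unit ball. The new operator is firmly nonexpansive, agrees with $P_0$ on the ball, and has its range in the ball. Thus all the sets $\tilde F_\epsilon$ become bounded, and the orbit is unchanged.

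For $L=\infty$ we obtain one fixed family of nine operators with the following property. For every sufficiently small $\delta>0$, some admissible $\delta$-orbit has residual $O(\delta^{1/2})$ infinitely often and residual at least $c$ infinitely often.

## References

1. A. Attia, M. Schliserman, U. Sherman, T. Koren, Fast last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2507.11274.
2. C. Bargetz, S. Reich, R. Zalas, Convergence properties of dynamic string averaging projection methods in the presence of perturbations, arXiv:1703.07803.
3. J. M. Borwein, G. Li, M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017).
4. X. Cai, J. Diakonikolas, Last iterate convergence of incremental methods and applications in continual learning, arXiv:2403.06873.
5. Y. Censor, T. Elfving, G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001.
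6. Y. Censor, A. J. Zaslavski, Convergence and perturbation resilience of dynamic string-averaging projection methods, Comput. Optim. Appl. 54 (2013).
7. J. R. Klauder, A. C. Price, S. Darlington, W. J. Albersheim, The theory and design of chirp radars, Bell Syst. Tech. J. 39 (1960).
8. E. Kopecká, A. Paszkiewicz, Strange products of projections, arXiv:1508.05029.
9. S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.
10. M. Schliserman, T. Koren, Near-optimal last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2610.25469.
11. K.-O. Widman, Hölder continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971).
12. A. J. Zaslavski, Approximate Solutions of Common Fixed-Point Problems, Springer Optimization and Its Applications 112, Springer, 2016.
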